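# Preference-based Teaching of Overlapping Geometric Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples are needed to teach a union of $k$ geometric objects that may overlap arbitrarily. Our main result is a teaching counterpart of the Goldberg–Jerrum bound on the VC dimension. Every class of closed subsets of $\mathbb R^d$ described by $s$ polynomial inequalities of degree $\Delta$ with $p$ real parameters has preference-based teaching dimension (PBTD) $O(p\log(s\Delta)\log(2d))$. For every fixed semialgebraic or o-minimal class of closed sets, unions of $k$ concepts can be taught with $O(k\log k)$ examples. This is optimal: unions of $k$ balls or cubes require $\Omega(dk\log(k/d))$ examples once $d$ and $k/d$ exceed absolute constants. Convexity cannot replace our assumptions, since there is a convex body in $\mathbb R^4$ for which unions of five scaled and translated copies have infinite PBTD.

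**Keywords:** preference-based teaching, semialgebraic classes, o-minimality, overlapping unions

## 1. Introduction

For learning from random examples, the cost of composing geometric concepts is well understood. Taking unions of $k$ concepts multiplies the VC dimension by $O(k\log k)$ (Blumer et al., 1989), and halfspaces in four dimensions attain this factor (Csikós et al., 2019). A class described by $s$ polynomial inequalities of degree $\Delta$ with $p$ real parameters has VC dimension $O(p\log(s\Delta))$ (Goldberg and Jerrum, 1995). This paper proves corresponding results for exact learning from a teacher.

We use the preference-based model of Gao et al. (2017b), in which the learner returns its favorite among the concepts that fit the examples. Gao et al. (2017a) asked how the resulting sample complexity, the PBTD, behaves under unions. They showed that *disjoint* unions of $k$ scaled and translated copies of a convex body need between $k$ and $3k$ examples, in every dimension. With overlaps, they handled two balls, two cubes, and strictly convex objects none of which contains the top point of another. They left the general case open.

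The VC dimension does not settle it. On finite classes the PBTD equals the recursive teaching dimension, which is at most quadratic in the VC dimension (Hu et al., 2017). The quadratic loss was recently shown to be unavoidable (arXiv:2612.20212; arXiv:2612.23478). On infinite classes no bound in terms of the VC dimension alone holds.

We show that semialgebraic classes of closed sets escape both obstacles. Their PBTD obeys the Goldberg–Jerrum bound up to a factor $O(\log(2d))$. Apart from an additive $2p$, it also exceeds their actual VC dimension by at most a logarithmic factor (Theorem 6). This covers arbitrary unions of balls or boxes, polytopes, and the decision regions of ReLU networks. The same method gives $O(k\log k)$ for unions from any o-minimal class of closed sets (Theorem 7).

The starting point is that the first point at which a path meets a closed concept can be taught exactly with two examples. This extends the use of north poles by Gao et al. (2017a). We choose paths so that this point imposes a new equation on the parameters, and we measure progress by a weighted count of the components of the solution set.

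Overlap destroys both features of the bound $3k$: the PBTD becomes superlinear in $k$, and it depends on the dimension (Theorem 11). The reason is that an object can be hidden by the others and show only through the holes that it fills. For general convex bodies this makes the PBTD infinite already for $k=5$ (Theorem 15), although it stays finite for strictly convex bodies (Theorem 9). We also answer the other question raised by Gao et al. (2017a): the PBTD is not additive on direct sums (Theorem 16).

## 2. Preliminaries

A *concept class* is a family of subsets of a domain. A *sample* is a set of points with labels in $\{0,1\}$. Its *version space* consists of the concepts that are consistent with it. Logarithms are binary, $[n]=\{1,\dots,n\}$, and VCD denotes the VC dimension.

**Definition 1 (Gao et al., 2017b)** Let $\prec$ be a strict partial order on a class $\mathcal L$, where $L'\prec L$ means that $L$ is preferred. A *teaching set* for $L$ is a sample consistent with $L$ such that every other consistent concept $L'$ satisfies $L'\prec L$. The number $\mathrm{PBTD}(\mathcal L)$ is the least $m$ such that, for some $\prec$, every concept has a teaching set of size at most $m$. It is $\infty$ if there is no such $m$.

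The PBTD does not increase on subclasses, and it is unchanged when all concepts are complemented. Let $\mathrm{TD}_{\min}(\mathcal F)$ be the least size of a sample whose version space in $\mathcal F$ is a singleton. For finite non-empty $\mathcal F$ it is known (Gao et al., 2017b; Doliwa et al., 2014) that

$$\mathrm{PBTD}(\mathcal F)=\max_{\emptyset\ne\mathcal F'\subseteq\mathcal F}\mathrm{TD}_{\min}(\mathcal F')\le\log|\mathcal F|.\tag{1}$$

We need the following refinement. A bound of this kind, logarithmic in the Littlestone dimension, is Theorem 58 of arXiv:2612.23478. Appendix A proves the form used here.

**Lemma 2** If $|\mathcal F|\le2^\lambda$ and $\mathrm{VCD}(\mathcal F)\le v$, where $v\ge1$, then $\mathrm{PBTD}(\mathcal F)=O(v\log(2+\lambda/v))$.

We also use two standard results.

- **Nets** (Haussler and Welzl, 1987; Blumer et al., 1989). Fix $\varepsilon>0$. For a set system of VC dimension at most $v\ge1$ on a finite weighted set, there are $O(v)$ elements that together meet every member carrying more than an $\varepsilon$-fraction of the weight.
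- **Sign conditions** (Pollack and Roy, 1993). Given $N$ real polynomials of degree at most $\Delta$, the space $\mathbb R^n$ splits into $(O(N\Delta))^n$ path-connected sets on which all of them have constant sign.

**Geometric Classes.** We write $\mathcal L_k$ for the class of unions of $k$ members of $\mathcal L$, with repetitions allowed. For a convex body $C\subset\mathbb R^d$, let $\mathcal L^C=\{sC+u:s\ge0,\ u\in\mathbb R^d\}$. Its members are called *objects*. The classes $\mathrm{BALLS}^d_k$, $\mathrm{CUBES}^d_k$ and $\mathrm{BOXES}^d_k$ consist of the unions of $k$ closed balls, axis-aligned cubes and axis-aligned boxes, respectively.

A class $\{L_\theta:\theta\in\Theta\}$ over $\mathbb R^d$, with $\Theta\subseteq\mathbb R^p$ arbitrary, has *format* $(p,s,\Delta)$ if the truth of $x\in L_\theta$ is a fixed function of the signs of $s$ polynomials $P_j(x,\theta)$ of degree at most $\Delta$. We assume $s\Delta\ge2$.

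The class is *definable* if $\Theta$ and the relation $x\in L_\theta$ are definable in an o-minimal expansion of the real field (van den Dries, 1998). This includes every class given by a first-order formula in $+,\cdot,<$ and $\exp$.

## 3. A General Upper Bound Technique

A *probe* is a linearly ordered set $D\subseteq\mathbb R^d$ with a least element $o$, such that $L\cap D$ has a least element whenever $L$ is closed and meets $D$. The image of a path, ordered by time of first visit, is a probe. So is a closed ball, ordered by distance from its center and then lexicographically. For a class $\mathcal F$ of closed sets and $x\in D\setminus\{o\}$, put

$$\mathcal F_{D,x}=\{L\in\mathcal F:\ x\text{ is the least element of }L\cap D\}.$$

**Lemma 3** Let $\mathcal L$ be a class of closed sets. Suppose that every non-empty $\mathcal F\subseteq\mathcal L$ satisfies one of the following:

1. $\mathrm{PBTD}(\mathcal F)\le m+2$.
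2. For some probe $D$, the classes $\mathcal F_{D,x}$ are not all empty, and each has PBTD at most $m$.

Then $\mathrm{PBTD}(\mathcal L)\le m+2$.

**Proof** We split $\mathcal L$ into layers by transfinite recursion. Let $\mathcal F$ be the class of concepts not yet assigned. In the first case, the next layer is $\mathcal F$, with its own preference relation and teaching sets. In the second case, it is $\bigcup_x\mathcal F_{D,x}$. Layers are non-empty, so every concept is eventually assigned. Preferences are hierarchical:

**Rule 1:** Later layers are preferred to earlier ones.

**Rule 2:** Within a layer of the second kind, larger $x$ is preferred.

**Rule 3:** Within $\mathcal F_{D,x}$, use a relation witnessing $\mathrm{PBTD}\le m$.

To teach $L\in\mathcal F_{D,x}$, add $(o,0)$ and $(x,1)$ to its teaching set within $\mathcal F_{D,x}$. Let $L'\ne L$ be consistent with these examples. If $L'$ lies in an earlier layer, Rule 1 gives $L'\prec L$. Otherwise $L'\in\mathcal F$, and the two added examples force $L'\in\mathcal F_{D,x'}$ for some $x'\le x$. Then Rule 2 or Rule 3 gives $L'\prec L$. For a layer of the first kind, Rule 1 suffices. ■

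Let $\mathcal L=\{L_\theta:\theta\in\Theta\}$ consist of closed subsets of $\mathbb R^d$. A *sheet* is a set $V\subseteq\Theta$ equipped with a rank in $\mathbb N_0$, a weight $w(V)\ge1$, and a finite partition $\mathcal P_V$ of $\mathbb R^d$. We write $\mathcal P_V(x)$ for the part containing $x$. The sheet *separates* two points if they lie in different parts. Put

$$Z(V,x)=\{\theta\in V:\ x\in L_\theta\text{ and }x\in\mathrm{cl}(\mathcal P_V(x)\setminus L_\theta)\}.$$

Informally, $\mathcal P_V$ records the boundaries that stay fixed as $\theta$ ranges over $V$. The set $Z(V,x)$ contains the parameters for which some other boundary passes through $x$.

**Definition 4** A collection of sheets is a *$(p,W,K,\kappa)$-system*, where $K\ge2$ and $\kappa\ge1$, if:

- **(S1)** $\Theta$ is a sheet of rank $p$ and weight $W$.
- **(S2)** Each $Z(V,x)$ is covered by sheets of smaller rank than $V$ and of total weight at most $w(V)/4$.
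- **(S3)** The partitions of any $n\ge1$ sheets have a common refinement into at most $(Kn)^\kappa$ path-connected sets.

Call a class *$M$-coarse* if all its concepts are unions of parts of one partition of $\mathbb R^d$ into at most $M$ sets. Such a class is finite. Let $R(M)$ be the largest PBTD of an $M$-coarse subclass of $\mathcal L$.

**Theorem 5** If $\mathcal L$ has a $(p,W,K,\kappa)$-system, then:

1. $\mathrm{PBTD}(\mathcal L)\le2p+R((KW)^\kappa)$.
2. $\mathrm{PBTD}(\mathcal L)\le2\log W+2+R(M)$ for some $M$ with $\log M=O(\kappa\log(\kappa K))$.

**Proof** A finite set $\mathcal V$ of sheets *covers* $\mathcal F\subseteq\mathcal L$ if each concept of $\mathcal F$ has a parameter in one of these sheets. Both assertions rest on the following claim.

*Claim.* Let $\mathcal V$ cover $\mathcal F$, and let $\mathcal Q$ partition $\mathbb R^d$ into path-connected sets. Suppose that some concept in $\mathcal F$ is not a union of parts. Then there is a probe $D$, with some $\mathcal F_{D,x}$ non-empty, that has the following property. For each $x\in D\setminus\{o\}$ there is an $x'$ in the same part of $\mathcal Q$ such that $\mathcal F_{D,x}$ is covered by

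- the sheets in $\mathcal V$ that separate $x$ from $x'$, together with
- the sheets that (S2) provides for $Z(V,x)$, for the other $V\in\mathcal V$.

To prove this, take a path $\gamma$, inside one part, that starts outside the given concept and ends inside it. Let $D$ be its probe, and let $x$ be first visited at time $t>0$. There are finitely many sheets in $\mathcal V$, each with finitely many parts. So we can choose times $t_i<t$ tending to $t$ such that no sheet in $\mathcal V$ separates any two of the points $x_i=\gamma(t_i)$. Put $x'=x_1$.

If $L_\theta\in\mathcal F_{D,x}$, then $L_\theta$ contains $x$ and none of the $x_i$. If also $\theta\in V\in\mathcal V$ and $V$ does not separate $x$ from $x'$, then all $x_i$ lie in $\mathcal P_V(x)$. Hence $\theta\in Z(V,x)$, which proves the claim.

*Assertion 1.* We show by induction on $j$ that a class covered by sheets of rank at most $j$ and total weight at most $W$ has PBTD at most $2j+R((KW)^\kappa)$. There are at most $W$ such sheets. Let $\mathcal Q$ be the common refinement given by (S3).

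Each non-empty subclass $\mathcal F$ is $(KW)^\kappa$-coarse or satisfies the hypothesis of the claim. In the latter case no sheet separates $x$ from $x'$. So every $\mathcal F_{D,x}$ is covered by sheets of rank less than $j$ and total weight at most $W$. For $j=0$ this is impossible, since some $\mathcal F_{D,x}$ is non-empty. For $j>0$, apply the induction hypothesis and Lemma 3.

*Assertion 2.* We show by induction on $j$ that a class covered by a set $\mathcal V$ of total weight $w<2^j$ has PBTD at most $2j+R(M)$. For $j=0$ the class is empty.

For $j>0$, consider the set system on $\mathcal V$ with members $\{V:V\text{ separates }x,x'\}$, where $x,x'\in\mathbb R^d$. By (S3) it has at most $(Kn)^{2\kappa}$ traces on any $n$ sheets. Its VC dimension is therefore $O(\kappa\log(\kappa K))$. Take a $\frac14$-net of this order of size, and let $\mathcal Q$ be the refinement that (S3) gives for the sheets in the net. It has at most $M$ parts, for a suitable $M$ with $\log M=O(\kappa\log(\kappa K))$.

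Two points in one part of $\mathcal Q$ are separated by sheets of total weight at most $w/4$. Hence each non-empty subclass $\mathcal F$ is $M$-coarse, or the claim covers every $\mathcal F_{D,x}$ with total weight at most $w/4+w/4<2^{j-1}$. Lemma 3 completes the induction. Finally take $j=\lfloor\log W\rfloor+1$. ■

## 4. Upper Bounds Based on the Number of Parameters

We can now prove the main result.

**Theorem 6** Let $\mathcal L$ be a class of closed subsets of $\mathbb R^d$ of format $(p,s,\Delta)$. Then, with absolute constants:

1. $\mathrm{PBTD}(\mathcal L)=O\big(p\log(s\Delta)\log(2d)\big)$.
2. $\mathrm{PBTD}(\mathcal L)\le2p+O\big(\mathrm{VCD}(\mathcal L)\cdot\log(2pd\log(s\Delta))\big)$.
3. $\mathrm{PBTD}(\mathcal L)\le2p+\sup\{\mathrm{PBTD}(\mathcal F):\mathcal F\subseteq\mathcal L\text{ finite}\}$.

**Proof** Each irreducible variety $V\subseteq\mathbb C^p$ gives a sheet with parameter set $V\cap\Theta$, rank $\dim V$ and weight

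$$w(V)=\deg V\cdot(4s\Delta)^{\dim V}.$$

Its partition groups the points $x$ according to the set

$$J_V(x)=\{j\in[s]:P_j(x,\cdot)\text{ vanishes identically on }V\}.$$

The variety $\mathbb C^p$ gives (S1) with $W=(4s\Delta)^p$.

For (S2), let $\theta\in Z(V,x)$. There are points $x_i\to x$ outside $L_\theta$ with $J_V(x_i)=J_V(x)$. The polynomials indexed by $J_V(x)$ vanish at $(x,\theta)$ and at every $(x_i,\theta)$. If no other polynomial vanished at $(x,\theta)$, all signs at $(x_i,\theta)$ and $(x,\theta)$ would agree for large $i$. This contradicts $x\in L_\theta$.

Thus $\theta$ is a zero of $\prod_{j\notin J_V(x)}P_j(x,\cdot)$. This polynomial has degree at most $s\Delta$. It does not vanish identically on $V$, because $V$ is irreducible. By Bézout's inequality, the components of its zero set in $V$ have dimension $\dim V-1$ and total degree at most $s\Delta\deg V$. Their total weight is at most $w(V)/4$.

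For (S3), note that $j\in J_V(x)$ is a system of linear equations in the coefficients of $P_j(x,\cdot)$. These coefficients are polynomials in $x$ of degree at most $\Delta$. Summing the squares of real and imaginary parts turns the system into one real equation of degree at most $2\Delta$. The partitions of $n$ sheets are therefore determined by the signs of $ns$ such polynomials. So (S3) holds with $K=O(s\Delta)$ and $\kappa=d$.

A concept in an $M$-coarse subclass is determined by its labels on one point from each part. Counting sign conditions in parameter space, such a subclass has at most $2^\lambda$ members, where $\lambda=O(p\log(Ms\Delta))$.

In the second bound of Theorem 5 we get $\lambda=O(pd\log(ds\Delta))$. By Goldberg and Jerrum (1995), $\mathrm{VCD}(\mathcal L)\le v$ for some $v=\Theta(p\log(s\Delta))$. Then $\lambda/v=O(d\log(2d))$, and Lemma 2 gives $R(M)=O(v\log(2d))$. Since $\log W=O(v)$, assertion 1 follows.

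In the first bound of Theorem 5 we get $\lambda=O(p^2d\log(s\Delta))$, and Lemma 2 gives assertion 2. The same bound gives assertion 3, since coarse classes are finite. ■

By complementation, the theorem also holds for classes of open sets. Gao et al. (2017a) observed that the lower bound obtained from finite subclasses need not be tight. Assertion 3 shows that, for the classes considered here, it is off by at most $2p$.

**Example 1** Fix a ReLU network architecture with $p$ parameters, $h$ layers and $d\le p$ inputs. Its decision regions $\{x:f_\theta(x)\ge0\}$ are closed. Using one polynomial for each unit and each activation pattern gives format $(p,p2^p,h+1)$. The VC dimension is $O(ph\log p)$ (Bartlett et al., 2019). By assertion 2, every decision region can be taught exactly with $O(ph\log^2p)$ examples.

**Example 2** Open and closed sets cannot be mixed freely. Consider all half-lines $(-\infty,a)$ and $(-\infty,a]$, a class of VC dimension 1. Suppose that they all have finite teaching sets. For each $a$, choose $\varepsilon(a)>0$ such that the two teaching sets contain no point within $\varepsilon(a)$ of $a$, except possibly $a$ itself. By uncountability, there are $a<b$ with $b-a<\min\{\varepsilon(a),\varepsilon(b)\}$. Each of $(-\infty,a]$ and $(-\infty,b)$ is consistent with the teaching set of the other, a contradiction.

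## 5. Upper Bounds on the PBTD of Overlapping Unions

For a monotone function $f:\{0,1\}^k\to\{0,1\}$, let $f(\mathcal L)$ be the class obtained by applying $f$ pointwise to $k$ members of $\mathcal L$. Unions and intersections are special cases.

**Theorem 7** For every definable class $\mathcal L$ of closed sets there is a constant $c$ such that $\mathrm{PBTD}(f(\mathcal L))\le ck\log k$ for all $k\ge2$ and all monotone $f:\{0,1\}^k\to\{0,1\}$. In particular, $\mathrm{PBTD}(\mathcal L_k)=O(k\log k)$.

For semialgebraic $\mathcal L$ this follows from Theorem 6, since format $(p,s,\Delta)$ becomes $(kp,ks,\Delta)$. Appendix B treats the general case. Theorem 6 also gives the dependence on the dimension.

**Corollary 8** For $k\ge2$, the PBTD of $\mathrm{BALLS}^d_k$, and of intersections of $k$ closed halfspaces, is $O(dk\log k\log(2d))$. The PBTD of $\mathrm{CUBES}^d_k$ and $\mathrm{BOXES}^d_k$ is $O(dk\log(dk)\log(2d))$.

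For strictly convex bodies, a finite bound holds without any definability assumption.

**Theorem 9** If $C\subset\mathbb R^d$ is a strictly convex body and $d\ge2$, then

$$\mathrm{PBTD}(\mathcal L^C_k)\le2k(k+1)+\binom{k-1}{d}.$$

The proof is in Appendix C.

## 6. Lower Bounds on the PBTD of Overlapping Unions

A shattered set does not by itself force large teaching sets, because the teacher may use points outside it. We therefore make all other points useless.

**Lemma 10** Let $U,H_1,\dots,H_N$ be pairwise disjoint sets, with every $H_i$ non-empty. If $\mathcal L$ contains $U\cup\bigcup_{i\in A}H_i$ for every $A\subseteq[N]$, then $\mathrm{PBTD}(\mathcal L)\ge N$.

**Proof** For each of these $2^N$ concepts and each $i$, another of them differs from it exactly on $H_i$. So their $\mathrm{TD}_{\min}$ is $N$, and (1) applies. ■

**Theorem 11** There are constants $d_0$ and $c_0$ such that, for $d\ge d_0$ and $k\ge c_0d$, each of $\mathrm{BALLS}^d_k$, $\mathrm{CUBES}^d_k$ and $\mathrm{BOXES}^d_k$ has PBTD $\Omega(dk\log(k/d))$.

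A *grid* is a product of finite intervals of integers. Its *length* is the sum of their cardinalities. A *subgrid* is a product of subintervals.

The shattering argument in the next lemma is a version of constructions of Pach and Tardos (2013) and Kupavskii et al. (2016). What we need in addition is that the complement of the shattered set is also a union of few subgrids.

**Lemma 12** Let $n\ge b\ge1$ and $g\ge1$ be integers. Put $r=\lceil n/b\rceil$ and $D=2(g+1)r+2$. There are a $D$-dimensional grid $G$ of length $O(D2^b)$ and a set $P\subseteq G$ of $gn2^{n-1}$ points such that, for every $A\subseteq P$, the set $G\setminus A$ is a union of $2^n+O(D2^b)$ subgrids.

**Proof** A *pattern* is a word over $\{0,1,*\}$. It matches the binary words that agree with it outside the stars. Take $g$ copies of the hypercube $\{0,1\}^n$. Consider the edge of copy $j$ in direction $\ell$ whose other bits are $z_i$, $i\ne\ell$. Assign to it the patterns

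$$\pi_0=*^{\ell-1}\,1\,z_{\ell+1}\cdots z_n,\qquad\pi_j=z_1\cdots z_{\ell-1}\,0\,*^{n-\ell},\qquad\pi_i=*^n\quad(i\in[g]\setminus\{j\}).$$

Split the $n$ positions into $r$ consecutive blocks of length at most $b$. This cuts the patterns into $(g+1)r$ *pieces*. Read words on a block as binary numbers, with the most significant bit last for $\pi_0$ and first for the other patterns. Each piece then matches an interval in $\{0,\dots,2^b-1\}$.

Encode the edge by $j$, $\ell$ and the two endpoints of each of these intervals. This is an injective map into a $D$-dimensional grid $G$ of length $O(D2^b)$. Let $P$ be its image.

*Covering $G\setminus P$.* The pair $(j,\ell)$ prescribes the positions of the stars and the two bits at position $\ell$. All other bits are free and independent. Thus a grid point lies outside $P$ exactly if one of its endpoint pairs encodes no piece, or encodes a piece incompatible with $(j,\ell)$.

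Fix one of the $(g+1)r$ coordinate pairs. Fewer than $2^{b+1}$ of its values encode pieces. Taken row by row, its other values form $O(2^b)$ segments. For each piece, the compatible pairs $(j,\ell)$ form a possibly empty rectangle or the complement of a rectangle. So the incompatible pairs form at most four rectangles. Altogether, $G\setminus P$ is a union of $O(D2^b)$ subgrids.

*Covering $P\setminus A$.* Call the edges in $P\setminus A$ *selected*. For $y\in\{0,1\}^n$ and $j\in[g]$, start at $y$ in copy $j$. For $\ell=1,\dots,n$ in turn, cross the incident edge in direction $\ell$ if it is selected. Let $x^j(y)$ be the final vertex.

Just before step $\ell$, the current vertex consists of the first $\ell-1$ bits of $x^j(y)$ and the remaining bits of $y$. Hence the walk crosses a given edge from its 1-end to its 0-end exactly if that edge's $\pi_0$ matches $y$ and its $\pi_j$ matches $x^j(y)$. Only selected edges are crossed. Each step permutes the vertices, so every selected edge is crossed in this direction for some $y$.

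For fixed $y$, require that $\pi_0$ matches $y$ and that $\pi_i$ matches $x^i(y)$ for all $i\in[g]$. This bounds each left endpoint from above and each right endpoint from below, so it defines a subgrid. The union of these $2^n$ subgrids meets $P$ exactly in $P\setminus A$. ■

**Lemma 13** Let $G$ be a $D$-dimensional grid of length $m$, and let $P\subseteq G$. Suppose that $G\setminus A$ is a union of at most $h$ subgrids for every $A\subseteq P$. If $d\ge3D$, then $\mathrm{CUBES}^d_k$ and $\mathrm{BALLS}^d_k$ have PBTD at least $|P|$ for some $k=h+O(m+d)$.

**Proof** *Cubes.* By an *orthant* we mean a product of closed half-lines and lines. In a plane with coordinates $(u,v)$, consider the open squares $(a,a+1)\times(-a-1,-a)$ for the integers $\alpha\le a\le\beta$. The complement of their union is the union of the orthants

$$\{u\le\alpha\},\quad\{u\ge\beta+1\},\quad\{u\ge a,\ v\ge-a\},\quad\{u\le a,\ v\le-a\}\qquad(\alpha\le a\le\beta+1).$$

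Use one such plane for each grid coordinate. Then $O(m)$ orthants cover all of $\mathbb R^d$ except for disjoint holes $H_a$, $a\in G$. Each hole is a product of $D$ squares and $\mathbb R^{d-2D}$.

For a subgrid $\prod_i[\alpha_i,\beta_i]$, the orthant $\{u_i\ge\alpha_i,\ v_i\ge-\beta_i-1\text{ for all }i\}$ contains the holes of its points and misses all other holes. Hence $\mathbb R^d\setminus\bigcup_{a\in A}H_a$ is a union of $h+O(m)$ orthants.

Let $\rho$ exceed the absolute values of all possible thresholds. Replace each orthant by a cube of side $2\rho$ that has the same intersection with $[-\rho,\rho]^d$. These cubes lie in $[-3\rho,3\rho]^d$. Add $2d$ fixed cubes of side $6\rho$ that miss $(-\rho,\rho)^d$ and cover the rest of $[-3\rho,3\rho]^d$. Lemma 10 applies to the holes $H_a\cap(-\rho,\rho)^d$, $a\in P$.

*Balls.* We stretch the coordinates exponentially, as Pach and Tardos (2013) and Csikós et al. (2019) do for halfspaces. Let $\mu=2D+1$. For small $\varepsilon>0$, map each coordinate value $a$ to the point $\psi(a)$ of the upper unit hemisphere in $\mathbb R^3$ whose first two coordinates are $\varepsilon\mu^a$ and $\varepsilon\mu^{-a}$. For $a\in G$ put

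$$\varphi(a)=(\psi(a_1),\dots,\psi(a_D),0,\dots,0)\in\mathbb R^d.$$

For a subgrid $S=\prod_i[\alpha_i,\beta_i]$, the sum $\sum_i(\mu^{a_i-\beta_i}+\mu^{\alpha_i-a_i})$ is a linear function of $\varphi(a)$. It is at most $2D$ on $S$ and at least $2D+1$ on $G\setminus S$. So some large ball $B_S$ has $\varphi(S)$ in its interior and misses $\varphi(G\setminus S)$.

Fix such a ball for every subgrid. Choose disjoint open neighborhoods $N_a$ of the points $\varphi(a)$, each of which lies inside or outside each $B_S$. Let $E$ be the compact set $\bigcup_SB_S\setminus\bigcup_aN_a$.

The convex hull of $t$ points in $\mathbb R^3$ is an intersection of $O(t)$ halfspaces. Since $\Pi=\mathrm{conv}\,\varphi(G)$ is a product of such hulls and a point, it is an intersection of $O(m+d)$ closed halfspaces. All points of $\Pi\setminus\varphi(G)$ have norm less than $\sqrt D$. Thus $\mathbb R^d\setminus\varphi(G)$ is a union of $O(m+d)$ open halfspaces and one open ball.

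Each of these open sets contains an increasing sequence of closed balls whose interiors exhaust it. By compactness, a union $U$ of $O(m+d)$ closed balls covers $E$ and misses $\varphi(G)$.

Add to $U$ the balls $B_S$ for the subgrids that make up $G\setminus A$. The result is exactly $U\cup\bigcup_{a\in G\setminus A}N_a$. Lemma 10 applies to the non-empty holes $N_a\setminus U$, $a\in P$. ■

**Proof of Theorem 11** Cubes are boxes, so it suffices to treat cubes and balls. By Lemmas 12 and 13, there is an absolute $c\ge1$ such that the PBTD is at least $gn2^{n-1}$ whenever $3D\le d$ and $k\ge2^n+cd2^b$. Take

$$n=\lfloor\log(k/2)\rfloor,\qquad b=\lfloor\log(k/(2cd))\rfloor,\qquad g=\lfloor d/(18r)\rfloor.$$

For $k\ge(4c)^2d$ we have $n\ge b\ge\frac12\log(k/d)\ge1$. Also $r\le3+\log(cd)$, so $g\ge1$ for large $d$. Then $D\le6gr\le d/3$. Finally $g\ge d/(36r)$, $n/r\ge b/2$ and $2^{n-1}\ge k/8$. Hence $gn2^{n-1}=\Omega(dkb)$. ■

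**Corollary 14** For every fixed $d\ge d_0$, the classes $\mathrm{BALLS}^d_k$, $\mathrm{CUBES}^d_k$ and $\mathrm{BOXES}^d_k$ have PBTD $\Theta(k\log k)$. Moreover, $\max_d\mathrm{PBTD}(\mathrm{BALLS}^d_k)$ is $\Omega(k^2)$ and $O(k^2\log^2k)$.

**Proof** Combine Theorem 11 with Corollary 8. For the maximum, take $d=\lfloor k/c_0\rfloor$ in the lower bound, and use Theorem 9 for the upper bound when $d\ge k$. ■

Next we show that the bound for disjoint unions of an arbitrary convex body has no analogue for overlapping unions.

**Theorem 15** There is a convex body $C\subset\mathbb R^4$ with $\mathrm{PBTD}(\mathcal L^C_5)=\infty$.

**Proof** Let $B$ be the closed unit disk. Choose points $b_1,b_2,\dots$ on its boundary and caps $\Gamma_i=\{b\in B:\langle b,b_i\rangle\ge1-\eta_i\}$, with $\eta_i>0$, such that $b_i\notin\mathrm{cl}\bigcup_{j\ne i}\Gamma_j$. Partition the positive integers into sets $I_1,I_2,\dots$ with $|I_N|=N$.

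For each $N$, choose distinct points $t_A$, $A\subseteq I_N$, on the unit circle. For $i\in I_N$, let $P_i\subseteq2B$ be a small closed convex neighborhood of $\mathrm{conv}\{t_A:i\in A\}$. Thus $t_A$ is interior to $P_i$ if $i\in A$, and lies outside $P_i$ otherwise. Put

$$Q_N=\{b\in2B:\langle b,b_i\rangle\le1\text{ for all }i\in I_N\}\supseteq B.$$

Let $C\subset\mathbb R^2\times\mathbb R^2$ be the convex hull of the closure of

$$\big(\tfrac13B\times3B\big)\ \cup\ \bigcup_i\big(\Gamma_i\times P_i\big)\ \cup\ \bigcup_N\big(\tfrac13Q_N\times3\Gamma_N\big).$$

Then $\frac13B\times3B\subseteq C\subseteq B\times3B$. Since the $b_i$ are extreme points of $B$,

$$(b_i,w)\in C\iff w\in P_i,\qquad\qquad(b,3b_N)\in C\iff b\in\tfrac13Q_N.\tag{2}$$

Fix $N$, and let $i$ range over $I_N$. For $A\subseteq I_N$, put $C_A=C-(0,t_A)\subseteq B\times4B$. Consider the sets

$$O_i=\{(b,w):b\in B,\ \|b-b_i\|<\varepsilon,\ \|w\|<\varepsilon\}.$$

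For small $\varepsilon>0$ they are disjoint, and $O_i\subseteq C_A$ for $i\in A$. By (2) and the closedness of $C$, we may also assume $O_i\cap C_A=\emptyset$ for $i\notin A$. We now cover the rest of $B\times4B$ by four objects that miss every point $(b_i,0)$.

Choose $\sigma<1$ so close to 1 that $\sigma Q_N$ contains each $b\in B$ at distance at least $\varepsilon$ from all $b_i$. Since $b_i\notin\sigma Q_N$, (2) gives $(b_i/(3\sigma),3b_N)\notin C$. So some interior point $q$ of $3\Gamma_N$ satisfies $(b_i/(3\sigma),q)\notin C$ for all $i$. The first object is $3\sigma(C-(0,q))$. It misses every $(b_i,0)$, and it contains $\sigma Q_N\times\delta B$ for some $0<\delta<\varepsilon$.

Next, cover the annulus $\delta\le\|w\|\le4$ by three large disks $u_j+3sB$ that miss the origin, where $s\ge3$. The object $sC+(0,u_j)$ contains $B\times(u_j+3sB)$ and misses $\mathbb R^2\times\{0\}$.

Let $U$ be the union of these four objects. Then $(B\times4B)\setminus U\subseteq\bigcup_iO_i$, and therefore

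$$U\cup C_A=U\cup\bigcup_{i\in A}(O_i\setminus U).$$

Each $O_i\setminus U$ contains $(b_i,0)$. Lemma 10 gives $\mathrm{PBTD}(\mathcal L^C_5)\ge N$, and $N$ was arbitrary. ■

Finally, consider unions over disjoint domains. The *direct sum* $\mathcal L^{\oplus k}$ consists of the unions of one concept from each of $k$ copies of $\mathcal L$ on disjoint domains. The natural lower bound $k\cdot\mathrm{PBTD}(\mathcal L)$ fails by an unbounded factor.

**Theorem 16** For every $m\ge1$ there is a class $\mathcal L$ with $\mathrm{PBTD}(\mathcal L)=m+1$ and $\mathrm{PBTD}(\mathcal L^{\oplus k})\le m+k$ for all $k$. For $m=1$ the class is countable.

The proof is in Appendix D.

## 7. Summary

Table 1 compares disjoint and overlapping unions. We do not know whether the factor $\log(2d)$ in Theorem 6 is necessary, and we have not determined the least possible $d_0$.

| Objects | Disjoint (Gao et al., 2017a) | Arbitrary overlap |
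|---|---|---|
| fixed definable class of closed sets | | $O(k\log k)$ (Theorem 7) |
| balls or cubes, fixed $d\ge d_0$ | $\Theta(k)$ | $\Theta(k\log k)$ (Corollary 14) |
| balls or cubes, $d_0\le d\le k/c_0$ | $\Theta(k)$ | $\Omega(dk\log(k/d))$ and $O(dk\log k\log d)$ (Theorem 11, Corollary 8) |
| boxes | at most $(d+2)k-d$ | as for cubes |
| strictly convex body, $d\ge2$ | at most $3k$ | at most $2k(k+1)+\binom{k-1}{d}$ (Theorem 9) |
| convex body | at most $3k$ | can be $\infty$ for $d=4$, $k=5$ (Theorem 15) |

Table 1: The PBTD of unions of $k$ objects in $\mathbb R^d$.

## Appendix A. Proof of Lemma 2

Consider complete binary trees whose inner nodes carry points and whose two outgoing edges carry the labels 0 and 1. Such a tree is *shattered* if every branch is consistent with some concept. The Littlestone dimension $\ell$ of $\mathcal F$ is the largest depth of a shattered tree, so $\ell\le\lambda$. Some deterministic online learner makes at most $\ell$ mistakes on every sequence labeled by a concept (Littlestone, 1988).

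At a point where two concepts disagree, one of the two labels lowers the Littlestone dimension. Hence $\mathrm{TD}_{\min}(\mathcal F)\le\ell$.

We claim that, if $\ell\ge1$, some sample of size $O(v)$ has a non-empty version space of Littlestone dimension less than $h=\lceil\ell/2\rceil$. Iterating until the dimension is at most $v$ then gives $\mathrm{TD}_{\min}(\mathcal F)=O(v\log(2+\lambda/v))$. The same holds for all subclasses, so (1) proves the lemma.

By the net theorem, each sample has a subsample of size at most $\nu=O(v)$ such that every concept consistent with the subsample errs on at most a $\frac1{50}$-fraction of the sample. Suppose that every non-empty version space of at most $8\nu$ examples has Littlestone dimension at least $h$.

Build a tree of depth $N=8h$ in eight phases, maintaining at each leaf a sample that is initially empty. In each phase, attach to every leaf a tree of depth $h$ shattered by the version space of its sample. For each branch of the attached tree, add a subsample of that branch, as above, to the sample. Version spaces stay non-empty. In the end, every branch agrees with some concept in all but at most $N/50$ positions.

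Run the online learner on the points of a branch, labeled by that concept. It makes at most $\ell\le N/4$ mistakes. The branch can be reconstructed step by step from the positions of these mistakes and the positions where the concept disagrees with the branch. (This encoding follows Ben-David et al., 2009.) With $H$ the binary entropy function,

$$2^N\le2^{H(1/4)N}\cdot2^{H(1/50)N}<2^{0.96N},$$

a contradiction. ■

## Appendix B. Proof of Theorem 7

We use the following properties of definable sets (van den Dries, 1998, Chapters 3 and 4), with $\dim\emptyset=-\infty$.

- They admit cell decompositions.
- The set of points over which a definable set has a fiber of dimension $r$ is definable. The union of these fibers has dimension $r$ plus the dimension of that set.
- $\dim(\mathrm{cl}\,A\setminus A)<\dim A$ for non-empty $A$.

We also need a known counting fact (cf. Basu, 2010).

**Fact** Any $n$ members of a fixed definable family of subsets of $\mathbb R^d$ are unions of parts of one partition into polynomially many path-connected sets.

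To see this, use induction on $d$, the case $d=0$ being trivial. One cell decomposition of the whole family describes each member by the graphs of, and bands between, $O(1)$ continuous functions over cells of $\mathbb R^{d-1}$. Apply the induction hypothesis to these cells and to the $O(n^2)$ sets on which one function is less than, or equal to, another. Over each resulting part, the functions defined there are continuous and linearly ordered. Their graphs and the bands that they bound form $O(n)$ path-connected sets.

*Sheets for $\mathcal L$.* Let $\Theta\subseteq\mathbb R^p$. We construct definable families $\mathcal V_p=\{\Theta\},\mathcal V_{p-1},\dots,\mathcal V_0$, where the members of $\mathcal V_r$ have dimension at most $r$. Given $V\in\mathcal V_r$, put $A_0=\mathbb R^d$ and

$$Y_j(x)=\{\theta\in V:x\in L_\theta\cap\mathrm{cl}(A_j\setminus L_\theta)\},\qquad A_{j+1}=\{x\in A_j:\dim Y_j(x)\ge r\}.$$

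Suppose $A_j\ne\emptyset$. For fixed $\theta$, the third property shows that $\{x:\theta\in Y_j(x)\}$ has dimension less than $\dim A_j$. So $\{(x,\theta):\theta\in Y_j(x)\}$ has dimension less than $r+\dim A_j$. This forces $\dim A_{j+1}<\dim A_j$, and hence $A_{d+1}=\emptyset$.

Let $\mathcal P_V$ consist of the sets $A_j\setminus A_{j+1}$. For $x\in A_j\setminus A_{j+1}$ we have $Z(V,x)\subseteq Y_j(x)$, so $\dim Z(V,x)<r$. In particular $Z(V,x)$ is empty if $r=0$. For $r>0$, let $\mathcal V_{r-1}$ consist of all the sets $Z(V,x)$. Every set in this construction is definable uniformly in $V$ and $x$.

*Sheets for $f(\mathcal L)$.* The concepts of $f(\mathcal L)$ are closed, and they are parameterized by $\Theta^k$. As sheets take the products $V=V_1\times\dots\times V_k$ with $V_i\in\mathcal V_{r_i}$. Give $V$ the rank $r=\sum_ir_i$, the weight $(4k)^r$, and the common refinement of the partitions $\mathcal P_{V_i}$. Then (S1) holds with $W=(4k)^{pk}$.

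Let $(\theta_1,\dots,\theta_k)\in Z(V,x)$. Then $x$ lies in the concept and is a limit of points of $\mathcal P_V(x)$ outside it. By monotonicity, each of these points is missing from some $L_{\theta_i}$ that contains $x$. Passing to a subsequence gives $\theta_i\in Z(V_i,x)$ for some $i$. Thus $Z(V,x)$ is covered by at most $k$ sheets of rank $r-1$, which proves (S2).

The Fact gives (S3) with $K=O(k)$ and $\kappa=O(1)$. So the second bound of Theorem 5 applies with $\log W=O(k\log k)$ and $M=k^{O(1)}$.

Applied to the sets $\{\theta:x\in L_\theta\}$, the Fact also shows that $\mathcal L$ has $k^{O(1)}$ traces on any $M$ points. An $M$-coarse subclass of $f(\mathcal L)$ therefore has $k^{O(k)}$ members. By (1), $R(M)=O(k\log k)$. ■

## Appendix C. Proof of Theorem 9

A *contact* of an object is a pair $(x,n)$, with $n$ a unit vector, such that $x$ maximizes $\langle n,\cdot\rangle$ over the object. By strict convexity, $C$ has a unique maximizer $c(n)$. A contact of $sC+u$ thus satisfies $x=sc(n)+u$. Two contacts at different points therefore determine $s$ and $u$.

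Call a set $T$ of contacts *admissible* if their points are distinct and no object has more than $k+1$ of them. Let $\mathcal F_T$ be the class of unions of $k$ objects such that each contact in $T$ belongs to one of these objects. If $T$ is admissible and $\mathcal F_T\ne\emptyset$, then $|T|\le k(k+1)$. Put $h=\binom{k-1}{d}$. For such $T$ we show, by downward induction on $|T|$, that

$$\mathrm{PBTD}(\mathcal F_T)\le h+2\big(k(k+1)-|T|\big).$$

The case $T=\emptyset$ is the theorem.

Call an object *certified* if it has $k+1$ contacts in $T$. In any representation witnessing $L\in\mathcal F_T$, two of these contacts belong to one object, which must be the certified one. Hence at most $k$ objects are certified. Let $U$ be their union together with the points of $T$. This closed set is contained in every $L\in\mathcal F_T$. Consider a non-empty $\mathcal F\subseteq\mathcal F_T$.

**Case 1:** Some $L\in\mathcal F$ has a boundary point outside $U$.

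Choose a small ball $D$ that misses $U$, meets $L$, and has its center $o$ outside $L$. Use it as a probe. For each concept in $\mathcal F_{D,x}$, the point $x$ is a nearest point to $o$. So $(x,(o-x)/\|o-x\|)$ is a contact of any participating object that contains $x$.

Adding this contact to $T$ gives a set $T'$ with $\mathcal F_{D,x}\subseteq\mathcal F_{T'}$. The set $T'$ is admissible because $x\notin U$, so the induction hypothesis applies. In particular, this case cannot occur when $|T|=k(k+1)$.

**Case 2:** Every concept in $\mathcal F$ has its boundary in $U$.

Each concept then consists of $U$ and some bounded components of $\mathbb R^d\setminus U$. Since $d\ge2$, the finitely many points of $T$ do not affect the number of these components. By Alexander duality and the nerve theorem, this number is the $(d-1)$-st Betti number of the nerve of the certified objects.

The nerve has at most $k$ vertices, so its $(d-1)$-cycles form a space of dimension at most $h$. Thus $|\mathcal F|\le2^h$, and (1) gives $\mathrm{PBTD}(\mathcal F)\le h$.

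Case 2 gives the base of the induction, and Lemma 3 gives the step. ■

## Appendix D. Proof of Theorem 16

The domain is $\mathbb N\times\omega_0\times\dots\times\omega_{m-1}$, where $\omega_l$ is the least ordinal of cardinality $\aleph_l$. The concepts are the boxes

$$L_{z,q}=\{z\}\times\prod_{l<m}[0,q_l],\qquad z\in\mathbb N,\quad q_l\in\omega_l\cup\{\infty\},$$

where $[0,\infty]$ stands for the whole factor.

*Upper bound.* For a concept of $\mathcal L^{\oplus k}$, let $\mu_l$ be the largest value of $q_l$ other than $\infty$ among its $k$ boxes. Put $\mu_l=-1$ if there is none. Prefer lexicographically smaller vectors $\mu$. For equal $\mu$, prefer subsets.

For each box, give the positive example $(z,q)$, with every entry $q_l=\infty$ replaced by $\mu_l+1$. For each $l$ with $\mu_l\ge0$, take the positive example of a box attaining $\mu_l$, raise its coordinate $l$ by one, and give the result as a negative example. This uses at most $k+m$ examples.

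A consistent concept has $\mu'_l\ge\mu_l$ for all $l$. If $\mu'=\mu$, the positive examples force it to contain the target. Hence the target is preferred to every other consistent concept.

*Lower bound.* Suppose that all concepts of $\mathcal L$ have teaching sets of size at most $m$. There cannot be $m+2$ disjoint concepts taught without positive examples, since a $\prec$-minimal one would need $m+1$ negative examples. So fix $z$ such that the teaching set of every $L_{z,q}$ contains a positive example.

Choose $q_{m-1},\dots,q_0$ in this order. Let $q_l<\omega_l$ exceed coordinate $l$ of every example in the teaching sets of the concepts with this $z$ and with bounds

$$(q'_0,\dots,q'_{l-1},\infty,q_{l+1},\dots,q_{m-1}),\qquad q'_i<\omega_i.$$

There are fewer than $\aleph_l$ such examples, so $q_l$ exists by the regularity of $\omega_l$.

Let $L^l$ arise from $L=L_{z,q}$ by replacing $q_l$ with $\infty$. By construction, $L$ is consistent with the teaching set of $L^l$, so $L\prec L^l$. The teaching set of $L$ must therefore contain a negative example in each of the $m$ disjoint sets $L^l\setminus L$. It also contains a positive example, a contradiction. ■
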